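# Maximum-Divert Powered Descent with Speed and Pointing Constraints: Counterexamples to Lossless Convexification and an Elementary Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper reexamines the convexification theorem of Dueri, Açıkmeşe, Scharf, and Harris for maximum-divert powered descent. That theorem asserts, under three assumptions, that the relaxed thrust constraint is tight along every optimal trajectory. It is false as stated, and two counterexamples are given. A weaker, corrected theorem is proved under the same assumptions: at almost every time at which the relaxation is not tight, the pointing constraint is active and the throttle is saturated. One further alternative is allowed for obtuse pointing cones that exclude upright thrust. The proof takes the expended impulse as the independent variable, and then needs only a supporting line in the plane and two explicit variations. It uses no maximum principle and applies to measurable controls. When, in addition, the pointing axis is upright, the relaxed and non-convex problems are shown to have the same optimal value, although the non-convex problem may not attain it.

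## 1 Introduction

Powered Descent Guidance (PDG) must respect a positive lower bound on thrust, which makes the trajectory optimization problem non-convex. The usual remedy [2] replaces the thrust magnitude $\|T\|$ by a variable $\Gamma\ge\|T\|$. This relaxation is called lossless when its optimal solutions satisfy $\|T\|=\Gamma$.

Açıkmeşe and Ploen [2] introduced the relaxation for minimum-fuel landing. Pointing constraints were added in [3], and active velocity constraints were treated in [4] for the maximum-divert problem. Theorem 2 of [1] combines the two by means of a maximum principle with state constraints. Later work includes a structure theory for pointing and glide-slope constraints [5] and a discrete-time theory for pointing constraints [6]. As [6] explains, the relaxed thrust set is a solid spherical cap, and tightness can fail on its flat base as well as in its interior.

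The aim of this paper is to simplify the proof of Theorem 2 of [1]. **That theorem cannot be proved at full strength, because it is false.** An active speed limit can hold the optimal thrust on the base of the cap for a positive length of time. The paper therefore gives a short proof of a corrected statement, together with examples showing that a correction is necessary. I know of no earlier counterexample or correction. The interior-point algorithm and the timing results of [1] are not affected.

The simplification comes from a change of independent variable. As a function of expended impulse, the mass is known in advance, and all constraints except the landing altitude define a single convex set. One constant vector then replaces the three costates and five time-dependent multipliers of [1], and this vector is nonzero by construction.

Several ingredients are borrowed. Measuring progress by propellant consumption is a classical device in rocket optimization; see, for example, [7]. Lemma 1 is the separation argument behind the Fritz John rule. The strategy of reducing to constant-velocity flight with $T=mg$, and the use of an inner product with the acceleration, come from [1, 4]. Theorem 2 below uses a form of the chattering construction of relaxed control theory [8].

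Section 2 states the problem and changes variables. Section 3 proves the corrected theorem and the equality of optimal values. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 The Maximum-Divert PDG Problem

### 2.1 Review of the Formulation

Let $e_1,e_2,e_3$ be the coordinate vectors, with $e_3$ pointing up, and let $g=g_0e_3$. The constants $g_0,\alpha,m_d,V_c$ are positive, $0<\rho_1\le\rho_2$, $\hat n$ is a unit vector, and $\theta\in[0,\pi]$. The divert direction is $w=(w_1,w_2,0)\neq0$. Controls are measurable and the final time $t_f$ is free. The following is Problem 4 of [1].

**Problem 1. Relaxed Maximum-Divert Problem**

$$
\begin{aligned}
\max\quad & w^{\mathsf T}r(t_f)\\
\text{subj. to}\quad & \dot r=v,\qquad r(0)=r_0,\quad r_3(t_f)=0,\\
& \dot v=T/m-g,\qquad v(0)=v_0,\quad v(t_f)=0,\\
& \dot m=-\alpha\Gamma,\qquad m(0)=m_0,\quad m(t_f)\ge m_d,\\
& \|T\|\le\Gamma,\quad \rho_1\le\Gamma\le\rho_2,\quad \hat n^{\mathsf T}T\ge\Gamma\cos\theta,\quad \|v\|\le V_c .
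\end{aligned}
$$

**Problem 2. Non-Convex Maximum-Divert Problem**

This is Problem 1 with the added constraint $\|T\|=\Gamma$ almost everywhere (a.e.).

The set on which $\|T\|<\Gamma$ is called the *slack set*. Theorem 2 of [1] asserts that optimal solutions of Problem 1 have no slack under the assumptions

$$
\text{(i)}\ \cos\theta\ne0,\qquad \text{(ii)}\ \hat n^{\mathsf T}g\ne0,\qquad \text{(iii)}\ \rho_1\le m(t)g_0\le\rho_2\ \text{ for all } t.
$$

### 2.2 Impulse as the Independent Variable

Define

$$
s=\int_0^t\Gamma\,dt,\qquad S=s(t_f),\qquad q=\frac{T}{\Gamma},\qquad \tau=\frac1\Gamma .
$$

The map $t\mapsto s$ is bi-Lipschitz, so it preserves null sets. Its inverse is $t=\int_0^s\tau\,ds$. The mass is now the fixed function $m(s)=m_0-\alpha s$, and the slack set is $\{\|q\|<1\}$. With a prime denoting $d/ds$, the velocity and control constraints become

$$
\begin{gathered}
v'=q/m-\tau g,\qquad v(0)=v_0,\qquad v(S)=0,\qquad \|v\|\le V_c,\\
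\|q\|\le1,\qquad \hat n^{\mathsf T}q\ge\cos\theta,\qquad 1/\rho_2\le\tau\le1/\rho_1 .
\end{gathered}\tag{1}
$$

For fixed $S$, the set $\mathcal A_S$ of triples $x=(q,\tau,v)$ satisfying (1) is convex. The total displacement is

$$
R(x)=\int_0^S\tau v\,ds .
$$

Problem 1 is therefore equivalent to maximizing $w^{\mathsf T}R(x)$ over $S\le(m_0-m_d)/\alpha$ and $x\in\mathcal A_S$, subject to $e_3^{\mathsf T}(r_0+R(x))=0$.

Two standard facts are used below. The first is the Lebesgue differentiation theorem. The second is that a Lipschitz function has zero derivative a.e. on each of its level sets.

## 3 Convexification with Active Speed and Pointing Constraints

Throughout this section, $x=(q,\tau,v)$ is an optimal solution of Problem 1, and its value of $S$ is held fixed.

### 3.1 Admissible Variations

A variation $\delta x$ is *admissible* if $x+\delta x\in\mathcal A_S$. Its first-order effect on the displacement is

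$$
\delta R=\int_0^S(\delta\tau\,v+\tau\,\delta v)\,ds .
$$

**Lemma 1.** *There is a vector $p\ne0$ such that $p^{\mathsf T}\delta R\le0$ for every admissible variation.*

*Proof.* The pairs $(w^{\mathsf T}\delta R,\ e_3^{\mathsf T}\delta R)$ form a convex set $D\subset\mathbb R^2$ containing the origin. Suppose that the origin is an interior point. Then there are admissible variations $\delta x^\pm$ with images $(\eta,\pm\eta)$, for some $\eta>0$. For $\varepsilon,\gamma\in[0,1]$, consider

$$
x+\varepsilon\big(\gamma\,\delta x^++(1-\gamma)\,\delta x^-\big)\in\mathcal A_S .
$$

Uniformly in $\gamma$, the objective changes by $\varepsilon\eta+O(\varepsilon^2)$ and the final altitude by $\varepsilon\eta(2\gamma-1)+O(\varepsilon^2)$. For small $\varepsilon>0$, the intermediate value theorem gives a $\gamma$ that leaves the final altitude unchanged. This contradicts optimality.

Hence $D$ has a supporting line at the origin, with outer normal $(c_1,c_2)\neq0$. Take $p=c_1w+c_2e_3$. ∎

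Call a vector $d$ *inward at $s$* if $\|v(s)\|<V_c$ or $d^{\mathsf T}v(s)<0$. The next lemma supplies tent functions whose slopes are confined to a given set.

**Lemma 2.** *Let $E\subset(0,S)$ be measurable and let $f$ be bounded and measurable on $[0,S]$. For a.e. $s\in E$ there are Lipschitz functions $\varphi_h\ge0$, defined for small $h>0$, such that:*

1. *$\varphi_h(0)=\varphi_h(S)=0$, $\int\varphi_h>0$, and $|\varphi_h'|\le\mathbf 1_E$ a.e.;*
2. *$\int\varphi_hf\big/\int\varphi_h\to f(s)$ as $h\to0$;*
3. *if $d$ is inward at $s$, then $\|v+\varepsilon\varphi_hd\|\le V_c$ for all small $h,\varepsilon>0$.*

*Proof.* Let $s$ be a density point of $E$ and a Lebesgue point of $f$. Set

$$
\varphi_h(\xi)=\max\Big\{0,\ h-\Big|\int_s^\xi\mathbf 1_E\Big|\Big\}.
$$

For small $h$, this function vanishes outside $[s-2h,s+2h]$. Also $|\varphi_h'|\le\mathbf 1_E$, $\varphi_h\le h$, and $\int\varphi_h\ge h^2$. This gives item 1. It also bounds the error in item 2 by $h^{-1}\int_{s-2h}^{s+2h}\|f-f(s)\|$, which tends to zero. Item 3 follows from the continuity of $v$ and the identity

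$$
\|v+\varepsilon\varphi_hd\|^2=\|v\|^2+\varepsilon\varphi_h\big(2d^{\mathsf T}v+\varepsilon\varphi_h\|d\|^2\big).\qquad∎
$$

### 3.2 The Corrected Theorem

**Theorem 1.** *Consider an optimal solution of Problem 1 for which (i)–(iii) hold. At almost every point of the slack set, the pointing constraint is active and one of the following holds:*

- *(a) $\Gamma=\rho_1$ or $\Gamma=\rho_2$;*
- *(b) $\hat n^{\mathsf T}g<g_0\cos\theta<0$, $\ \|v\|=V_c$, and $T=mg$.*

*The assertion that the pointing constraint is active requires only $\rho_1\le m(t)g_0$.*

*Proof.* Suppose that the conclusion fails on a set of positive measure. Then there are $\eta>0$ and a set $E\subset(0,S)$ of positive measure on which $\|q\|\le1-\eta$ and one of the following holds throughout.

*Case 1.* $\hat n^{\mathsf T}q\ge\cos\theta+\eta$. In this case put $a=0$.

*Case 2.* $\hat n^{\mathsf T}q=\cos\theta$, $\ 1/\rho_2+\eta\le\tau\le1/\rho_1-\eta$, and (b) fails. In this case put $a=\hat n/(\hat n^{\mathsf T}g)$, using (ii).

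**Step 1: the velocity on $E$ is constant.** Let $f=\tau p+(p^{\mathsf T}v')a$. Take $s\in E$ as in Lemma 2, at which $v$ is differentiable and (1) holds. For $d$ inward at $s$, define

$$
\delta v=\varepsilon\varphi_hd,\qquad
\delta\tau=-\varepsilon\varphi_h'\,a^{\mathsf T}d,\qquad
\delta q=\varepsilon m\varphi_h'\big(d-(a^{\mathsf T}d)g\big).\tag{2}
$$

Then $\delta v'=\delta q/m-\delta\tau\,g$. The control changes are uniformly $O(\varepsilon)$ and vanish off $E$. In Case 1, $\delta\tau=0$, and in Case 2, $\hat n^{\mathsf T}\delta q=0$. The remaining control constraints have margin $\eta$, so (2) is admissible for small $h$ and $\varepsilon$. Lemma 1 and integration by parts give

$$
0\ge p^{\mathsf T}\delta R=\varepsilon\int_0^S\varphi_h\,d^{\mathsf T}f .
$$

By Lemma 2, $d^{\mathsf T}f(s)\le0$ for every inward $d$. Thus, at $s$,

$$
f=\lambda v,\qquad \lambda\ge0,\qquad \lambda=0\ \text{ unless }\ \|v\|=V_c .\tag{3}
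$$

If $\|v(s)\|=V_c$, then $\|v\|^2$ has a maximum at $s$, so $v^{\mathsf T}v'=0$. In either event, (3) yields

$$
0=f^{\mathsf T}v'=(p^{\mathsf T}v')(\tau+a^{\mathsf T}v').
$$

The last factor equals $\tau>0$ in Case 1. In Case 2 it equals $\cos\theta/(m\,\hat n^{\mathsf T}g)$, which is nonzero by (i). Hence $p^{\mathsf T}v'=0$, and (3) reduces to $\tau p=\lambda v$. Since $p\ne0$,

$$
v=V_c\,p/\|p\|\quad\text{a.e. on }E .
$$

Consequently $v'=0$ a.e. on $E$. That is, $q=m\tau g$, or equivalently $T=mg$.

**Step 2: the same propellant can sustain this velocity for longer.** In Case 2, Step 1 gives $\hat n^{\mathsf T}g=g_0\cos\theta/\|q\|$ with $0<\|q\|<1$. If $\cos\theta<0$, this would imply (b). Therefore $\cos\theta>0$ in Case 2.

Now multiply both $q$ and $\tau$ by $1+\eta$ on $E$. The velocity does not change, because $q/m-\tau g=0$ there. The pointing constraint is preserved, by the margin in Case 1 and by $\cos\theta>0$ in Case 2. Moreover $(1+\eta)\|q\|\le1$, and $\rho_1\le mg_0$ gives

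$$
\frac1{\rho_2}\le(1+\eta)\tau=\frac{(1+\eta)\|q\|}{mg_0}\le\frac1{\rho_1}.
$$

This variation is admissible, yet

$$
p^{\mathsf T}\delta R=\eta V_c\|p\|\int_E\tau\,ds>0,
$$

which contradicts Lemma 1. Case 1 used no assumption other than $\rho_1\le mg_0$, which proves the last assertion. ∎

**Corollary 1.** *Consider an optimal solution of Problem 1.*

1. *If there is no pointing constraint ($\theta=\pi$) and $\rho_1\le m(t)g_0$ for all $t$, then $\|T\|=\Gamma$ a.e.*
2. *Assume (i)–(iii), and assume that $\theta<\pi/2$ or $\hat n^{\mathsf T}g\ge g_0\cos\theta$. Then $\|T\|=\Gamma$ a.e. on the set $\{\rho_1<\Gamma<\rho_2\}$, even where the speed and pointing constraints are both active.*

*Proof.* For $\theta=\pi$, an active pointing constraint means $\hat n^{\mathsf T}q=-1$, which excludes slack. The extra hypothesis in item 2 excludes (b). ∎

Item 1 recovers the result of [4] in the case where the only velocity constraint is the speed bound.

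**Remark 1.** Alternative (a) is the case missed in [1]. That proof introduces a switching vector $\chi$ and argues that, when $\chi\ne0$, maximizing $\chi T$ forces $\|T\|=\Gamma$. On the arc in question, however, $\chi$ is parallel to $\hat n$ and $\hat n^{\mathsf T}T=\Gamma\cos\theta$. For fixed $\Gamma$, the quantity $\chi T$ is then constant over the whole base of the cap. Maximization saturates $\Gamma$ but does not determine $\|T\|$.

### 3.3 Equality of Optimal Values for an Upright Pointing Axis

**Theorem 2.** *Let $\hat n=e_3$, and consider an optimal solution of Problem 1 for which (i) and (iii) hold.*

1. *Almost everywhere on the slack set, $\|v\|=V_c$ and $(v_1,v_2,0)$ is a positive multiple of $w$.*
2. *For every $\varepsilon>0$, Problem 2 has a feasible trajectory with the same final time, mass history, and altitude history, whose velocity is uniformly within $\varepsilon$ of $v$. In particular, the supremum in Problem 2 equals the maximum in Problem 1.*

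*Proof.* Rotate about $e_3$ so that $w$ is a positive multiple of $e_1$.

*Item 1.* Apply (2) with $E=\{\|q\|\le1-\eta\}$, $a=0$, and $d$ horizontal and inward. This variation preserves $\tau$, $q_3$, and the final altitude. It changes the objective by exactly $\varepsilon\,w^{\mathsf T}d\int\tau\varphi_h$. Letting $\eta\to0$ along a sequence shows that, at a.e. slack point, $w^{\mathsf T}d\le0$ for every horizontal inward $d$. Hence $\|v\|=V_c$ there, and the horizontal velocity is either zero or a positive multiple of $w$.

If it is zero, then $v=\pm V_ce_3$, so $T=mg$ a.e. at such points. Theorem 1, in which (b) is impossible, then gives $mg_0\in\{\rho_1\cos\theta,\rho_2\cos\theta\}$. This holds for at most two values of $s$.

*Item 2.* Let $E$ now be the whole slack set, and put $k=(1-q_3^2)^{1/2}$. Almost everywhere on $E$, item 1 gives $v_1>0$ and $v_2=0$, and hence $q_2=0$ and $|q_1|<k$. Divide the open set $\{s\in(0,S):v_1(s)>0\}$ into countably many intervals $I$ so short that

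$$
2|I|/m_d\le\min\{\varepsilon,\ \inf\nolimits_I v_1\}.
$$

On $E\cap I$, replace $q_1$ by $\tilde q_1=-k$ before a point $c$ and by $\tilde q_1=k$ after it. Leave all other control values unchanged. The integral $\int_I(\tilde q_1-q_1)/m$ is continuous in $c$. It is nonnegative when $c$ is the left endpoint of $I$ and nonpositive when $c$ is the right endpoint. Choose $c$ so that it vanishes.

The resulting change $\tilde v_1-v_1$ is zero outside the intervals and at their endpoints. On each interval it is first nonincreasing and then nondecreasing, so

$$
-2|I|/m_d\le\tilde v_1-v_1\le0 .
$$

Thus $0\le\tilde v_1\le v_1$ on $I$, and the speed bound is preserved. Finally, $\|\tilde q\|=1$ a.e., while $q_3$ and $\tau$ are unchanged. The objective decreases by at most $\varepsilon\|w\|t_f$. ∎

## 4 Counterexamples

Both examples use normalized units with $g=\hat n=e_3$ and $w=e_1$. The other parameters are listed in Table 1. Assumptions (i)–(iii) hold along every feasible trajectory. The numbers are chosen to permit verification by hand and do not model a particular vehicle.

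| Parameter | Section 4.1 | Section 4.2 |
|---|---|---|
| $\cos\theta$ | $4/5$ | $12/13$ |
| $\rho_1,\ \rho_2$ | $1,\ 2$ | $1,\ 3$ |
| $m_0,\ m_d$ | $1.1,\ 1$ | $1.004,\ 1$ |
| $\alpha$ | $0.1$ | $0.00016$ |
| $V_c$ | $0.4$ | $1$ |
| Resulting bound on $S$ | $1$ | $25$ |

Table 1: Parameters of the Counterexamples

### 4.1 An Example in Closed Form

For $s\in[0,1]$, with $m(s)=1.1-s/10$, define

$$
\zeta=1-s-8\ln m,\qquad b=\sqrt{V_c^2-\zeta^2},\qquad \beta=6\ln m .
$$

Since $\zeta'=0.8/m-1<0$, the function $\zeta$ decreases strictly from $\zeta(0)<0.24$ to $\zeta(1)=0$. Thus $b$ is increasing and $b>\zeta$. Take

$$
v_0=(b(0),0,\zeta(0)),\qquad r_0=-\Big(\int_0^1\zeta\,ds\Big)e_3 .
$$

**Proposition 1.** *With these data, Problem 1 has a unique optimal solution. It satisfies $\|T\|^2\le0.73$ and $\Gamma=\rho_1=1$ for a.e. $t\in[0,0.3]$.*

*Proof.* Along any feasible trajectory, $v_3'=q_3/m-\tau\ge\zeta'$. So $v_3-\zeta$ is nondecreasing, starts at $0$, and ends at $-\zeta(S)\le0$. This forces

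$$
S=1,\qquad v_3=\zeta,\qquad q_3=4/5,\qquad\tau=1 .
$$

In particular, $t=s$ and $|q_1|\le3/5$. The condition $v_1(1)=0$ now gives $v_1\le\beta$, and the speed bound gives $v_1\le b$.

The function $\beta$ decreases to $0$, and $\beta(0.3)=6\ln1.07>0.4$. It therefore crosses $b$ exactly once, at some $s_1>0.3$. Consider the profile $v=(\min\{b,\beta\},0,\zeta)$. After $s_1$ it has $q=(-3/5,0,4/5)$. Before $s_1$ it has $q_2=0$ and

$$
0\le q_1=mb'=(m-0.8)\,\zeta/b\le0.3,
$$

so $\|q\|^2\le0.09+0.64=0.73$.

This profile is feasible and maximizes $v_1$ pointwise. Hence it is optimal, and every optimal solution has the same $v_1$. The speed bound forces $v_2=0$ before $s_1$, and $\|q\|\le1$ forces $q_2=0$ after $s_1$. The solution is therefore unique. ∎

Proposition 1 already disproves Theorem 2 of [1]. Its data lie on the boundary of feasibility, however, and the vehicle starts below the landing site. The next example has neither feature.

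### 4.2 A Descent from Rest

**Proposition 2.** *Take the last column of Table 1, with $v_0=0$ and $r_0=He_3$ for any $H\in[15,16]$. Then Problem 1 has an optimal solution, and every optimal solution has a slack set of positive measure.*

*Proof.* **Step 1: existence.** Fly vertically, using in turn

- $(T,\Gamma)=(\tfrac{12}{13}me_3,\ m)$ for $13$ time units,
- $(T,\Gamma)=(me_3,\ m)$ for $H-7$ time units,
- $(T,\Gamma)=(2me_3,\ 2m)$ for one time unit.

The vehicle descends by $6.5+(H-7)+0.5=H$, never exceeds unit speed, and ends at rest. Its final mass is $1.004\,e^{-\alpha(H+8)}>1$. The problem is therefore feasible.

Take a maximizing sequence in the form (1), and extend its controls to $[0,25]$ by admissible constants. Along a subsequence, $S$ converges and $(q,\tau)$ converges weak-$*$ in $L^\infty$. The closed convex control constraints pass to the limit. The velocities converge uniformly, so $R$ converges as well. The limit is optimal.

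**Step 2: the shape of $v_1$.** Fix any optimal solution, and put $b=(1-v_3^2)^{1/2}$ and $k=(1-q_3^2)^{1/2}$. Replacing $q_2$ and $v_2$ by zero gives another optimal solution.

Let $J$ be a component of $\{v_1<b\}$. Suppose that $J$ contains a set of positive measure on which $q_1<k$, lying entirely before one on which $q_1>-k$. Shrink these sets so that the inequalities have a uniform margin and both sets lie in a compact subinterval of $J$. In the solution with $q_2=0$, raise $q_1$ slightly on the first set and lower it on the second, keeping $\int q_1/m$ fixed. This raises $v_1$ in between and preserves every constraint, contrary to optimality.

Hence, a.e. on $J$, $q_1=k$ before some point and $q_1=-k$ after it. Three consequences follow.

- On each $J$, the function $v_1$ is first nondecreasing and then nonincreasing.
- $v_1\ge0$ everywhere, since at an endpoint of $J$ it equals $b$ or $0$.
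- $q_2=0$ a.e. in the original solution, since $|q_1|=k$ on each $J$ and $v_2=0$ on $\{v_1=b\}$.

**Step 3: slack is unavoidable.** Suppose that $\|q\|=1$ a.e. Then $|q_1|=k$, and $q_3\ge12/13$ gives

$$
1-q_3=|q_1|\sqrt{\frac{1-q_3}{1+q_3}}\le\frac{|q_1|}5 .
$$

Return to the time variable. Let $y=-v_3$ and $\sigma=\Gamma/m\ge0.996$. Then

$$
\dot y=(1-\sigma)+\sigma(1-q_3)\le0.004+|\dot v_1|/5 .\tag{4}
$$

Since $t_f\le25$ and $\int y\,dt=H\ge15$, the function $y$ reaches $3/5$. Let $t_2$ be the first time it does so, and let $t_1$ be the last earlier time at which $y=0$. Write $\operatorname{Var}$ for total variation on $[t_1,t_2]$. By (4),

$$
\operatorname{Var}y=2\int_{t_1}^{t_2}\max\{\dot y,0\}\,dt-\frac35\le\frac25\big(\operatorname{Var}v_1-1\big).\tag{5}
$$

On this interval $0\le y\le3/5$, so $|\dot b|\le\frac34|\dot y|$. Also $\dot v_1=\dot b$ a.e. on $\{v_1=b\}$. Consider a component of $\{v_1<b\}\cap[t_1,t_2]$, with endpoints $c_1,c_2$, and let $v_1$ attain its maximum over $[c_1,c_2]$ at $c$. By Step 2, the variation of $v_1$ on this component is

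$$
2v_1(c)-v_1(c_1)-v_1(c_2)\le\int_{c_1}^{c_2}|\dot b|\,dt+(b-v_1)(c_1)+(b-v_1)(c_2).
$$

The endpoint terms vanish except possibly at $t_1$ and $t_2$, where each is at most $1$. Summation gives

$$
\operatorname{Var}v_1\le\tfrac34\operatorname{Var}y+2.\tag{6}
$$

Inequalities (5) and (6) imply $\operatorname{Var}y\le4/7$. This is impossible, because $y$ increases by $3/5>4/7$ between $t_1$ and $t_2$. ∎

**Remark 2.** In both examples, Problem 2 is feasible but has no optimal solution. Indeed, by Theorem 2, such a solution would also be optimal for Problem 1, and it would have no slack. The theorem of [1] therefore cannot be repaired by asking only that *some* optimal solution be tight.

## 5 Conclusion

Assumptions (i)–(iii) do not make the maximum-divert relaxation lossless. They do confine any slack to the situations in Theorem 1, and this follows from a planar separation argument and two variations. For an upright pointing axis, slack requires, up to a null set, that the speed, pointing, and throttle limits be active together. In that setting, the non-convex problem can approach the relaxed optimum arbitrarily closely. The examples show that alternative (a) cannot be removed. No claim is made that alternative (b) occurs.
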